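# A Pythagorean Proof of the Projection Bound for Complete-data k-nearest-neighbor Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Murua and Wicker that logarithmically many random normal projections identify the k-nearest-neighbors of all points in a dataset. By Pythagoras' theorem, two perpendicular lines in the plane of two vectors cannot both misjudge which vector is longer. This observation and a count of voting records prove the theorem in every dimension, with explicit constants and no approximation. We also show that the resulting number of projections has the optimal worst-case order. In particular, the constant implicit in the original statement cannot stay bounded as the success probability of one projection tends to one.

*Keywords*: k-nearest-neighbor graph, majority vote, random projections, rotational symmetry.

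## 1. Introduction

Let $\mathcal D=\{x_1,\ldots,x_n\}\subset\mathbf R^p$ be a fixed dataset, with $n\ge3$, and let $1\le k<n$. Let $a_1,\ldots,a_m$ be independent $\mathrm N(0,I_p)$ vectors, with $m\ge1$. We ask how large $m$ must be for the projections of the data on these vectors to reveal the k-nearest-neighbors of every point. Distances are compared by majority.

**Definition 1.1.** *A comparison is a triple $(x;y,z)$ with $\|x-y\|<\|x-z\|$. A vector $a$ votes correctly on it if $|a'(x-y)|<|a'(x-z)|$, and wrongly otherwise. The comparison is won if more than $m/2$ of the vectors $a_1,\ldots,a_m$ vote correctly, and lost otherwise.*

List the points other than $x_i$ as $x_{i(1)},\ldots,x_{i(n-1)}$, by increasing distance from $x_i$. The *relevant comparisons* are
$$(x_i;\,x_{i(\ell)},\,x_{i(h)}),\qquad 1\le i\le n,\quad 1\le\ell\le k,\quad \ell<h\le n-1.$$
We assume that none of these triples has tied distances. Let $E_{im(\ell)}$ be the event that the comparisons with given $i$ and $\ell$ are all won. This is the sense in which Murua and Wicker (2020, Section 2.1) call a neighbor correctly identified.

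Their main result, Theorem 2.3, assumes a common probability $\theta=1/2+\delta>1/2$ of a correct vote. This assumption already excludes ties, since two vectors of equal length are exchanged by a reflection. The result says that all the $E_{im(\ell)}$ hold together with probability at least $1-\epsilon$ when
$$m\ge\Big(\frac1{2\delta^2}-2\Big)\,O(L),\qquad L=2\log(n/\epsilon)+\log(k/4).\tag{1}$$
To obtain $\delta>0$, they use concentration of measure on the sphere, the Cauchy law of a ratio of correlated normals, and estimates of arctangents. To obtain (1), they use the normal approximation to the binomial and an approximation of the inverse error function.

We prove (1) with the explicit constant $2/(1-4\delta^2)$ in the $O(\cdot)$, and without assuming a common probability. This constant is uniform on every range $\delta\le\delta_0<1/2$. The stronger reading of (1), with a single constant for all $\delta<1/2$, is false, and we give a counterexample.

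The closest earlier work is that of Kleinberg (1997). He compared distances by a majority of random projections, and showed that a length ratio $1+\gamma$, with $\gamma$ small, gives one vote an advantage of order $\gamma$. Dasgupta and Sinha (2013) computed a related three-point probability exactly by integrating a Cauchy density. For vectors with $\|u\|<\|v\|$, Li and Malik (2016) gave a short planar proof that a vote is correct with probability at least $(2/\pi)\arccos(\|u\|/\|v\|)$. That bound exceeds $1/2$ only when $\|v\|>\sqrt2\,\|u\|$, so it does not suffice here. The shortest route we know through standard results is to factor $(a'v)^2-(a'u)^2$, apply the formula for the probability that a random hyperplane separates two vectors (Goemans and Williamson 1995), and finish with the inequality of Hoeffding (1963).

Our proof needs neither of these two results. It evaluates no angle, density or moment generating function. The reduction to a plane is standard, and the count in Lemma 2.2 is the textbook amplification argument (Sipser 2006, Lemma 10.5). What we add is the quarter-turn argument of Proposition 1. We have not seen it in this literature, although so elementary an observation may have been made elsewhere.

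Section 2 contains the whole proof. Section 3 shows that the bound has the optimal order, and Section 4 concludes. The Appendix bounds $\delta$ in terms of distances. Neither Section 3 nor the Appendix is needed for the theorem.

## 2. Method

We show that one vote is correct more often than not, and that a majority of such votes is rarely wrong. We then sum over the comparisons.

### 2.1. Preliminary results

We first state the result for one query point $X$, which corresponds to Theorem 2.1 of Murua and Wicker (2020). Its relevant comparisons are defined as above, with $X$ in place of $x_i$ and all $n$ data points as candidates. They are again assumed to be free of ties.

**Theorem 2.1.** *There is a $\delta>0$ such that each relevant comparison for $X$ receives a correct vote with probability at least $1/2+\delta$. For any such $\delta$ and any $0<\epsilon<1$, all these comparisons are won with probability at least $1-\epsilon$ when $m\ge\log(kn/\epsilon)/(2\delta^2)$.*

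We prove it together with Theorem 2.3, from the next two facts.

**Lemma 2.2.** *Suppose that a vote on a comparison is correct with probability $\theta\ge1/2+\delta$, where $\delta>0$. Then the comparison is lost with probability at most $(1-4\delta^2)^{m/2}$.*

*Proof.* Record which of the $m$ votes are wrong. A losing record has $w\ge m/2$ wrong votes. Since $1-\theta<\theta$, its probability is $(1-\theta)^w\theta^{m-w}\le\{\theta(1-\theta)\}^{m/2}$. There are at most $2^m$ losing records, and $4\theta(1-\theta)\le1-4\delta^2$. □

**Proposition 1.** *Let $u,v\in\mathbf R^p$ satisfy $\|u\|<\|v\|$, and let $a\sim\mathrm N(0,I_p)$. Then*
$$\operatorname{Prob}(|a'u|<|a'v|)>1/2.$$

*Proof.* For $p=1$ the probability is one. Otherwise, take a two-dimensional subspace containing $u$ and $v$. The vote depends only on the direction of the component of $a$ in this plane, and this direction is uniform on the unit circle. Let $W$ be the closed set of wrong directions, that is, of points $e$ on the circle with $|e'u|\ge|e'v|$. No two points $e,f\in W$ are perpendicular, since Pythagoras' theorem would give
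$$\|u\|^2=(e'u)^2+(f'u)^2\ge(e'v)^2+(f'v)^2=\|v\|^2.$$
Hence $W$ is disjoint from its image under a quarter turn. The circle is connected, so these two disjoint, congruent, closed sets cannot cover it. They therefore miss an open arc, and $2\operatorname{Prob}(W)<1$. □

### 2.2. Bounding the number of projections

**Theorem 2.3.** *There is a $\delta\in(0,1/2]$ such that each relevant comparison in $\mathcal D$ receives a correct vote with probability at least $1/2+\delta$. For any such $\delta$ and every $m\ge1$,*
$$\operatorname{Prob}\Big(\bigcap_{i=1}^n\bigcap_{\ell=1}^kE_{im(\ell)}\Big)\ge1-kn(n-2)(1-4\delta^2)^{m/2}.\tag{2}$$
*In particular, for $0<\epsilon<1$, this probability is at least $1-\epsilon$ whenever*
$$m\ge\frac1{\delta^2}\Big(2\log(n/\epsilon)+\log(k/4)\Big).\tag{3}$$

*Proof.* There are at most $kn(n-2)$ relevant comparisons. By Proposition 1, each receives a correct vote with probability greater than $1/2$, so $\delta$ exists. Summing the bound of Lemma 2.2 over the comparisons gives (2). Under (3),
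$$(1-4\delta^2)^{m/2}\le e^{-2m\delta^2}\le\Big(\frac{4\epsilon^2}{kn^2}\Big)^2.$$
The probability of failure is thus at most $16(n-2)\epsilon^4/(kn^3)$. This is at most $\epsilon$, because $16(n-2)\le n^3$ for $n\ge3$. □

For a single query there are at most $kn$ comparisons. The same argument bounds the probability of failure by $kn\,e^{-2m\delta^2}$, which proves Theorem 2.1.

For $\delta<1/2$, condition (3) is exactly (1) with an explicit constant:
$$\frac L{\delta^2}=\Big(\frac1{2\delta^2}-2\Big)\cdot\frac{2}{1-4\delta^2}\,L.$$
For example, the constant $6$ works for all $\theta\le0.9$. When $\epsilon\le1/4$, the right side of (3) may be halved, since then $kn^2e^{-L}=4\epsilon^2\le\epsilon$. When $\delta=1/2$, inequality (2) shows that one projection is enough.

The probability $\theta$ of Murua and Wicker could also be read as the probability that one projection ranks $x_{i(\ell)}$ ahead of all farther points simultaneously. Each individual vote is then correct with probability at least $\theta$, so Theorem 2.3 covers this reading too.

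## 3. An extremal example

For $0<\delta<1/2$, put $\lambda=-\log(1-4\delta^2)$. By (2), success with probability at least $1-\epsilon$ is guaranteed once
$$m\ge\frac{2\log(kn^2/\epsilon)}{\lambda}.\tag{4}$$
The following converse holds even under the original assumption of a common probability $\theta$.

**Theorem 3.1.** *Let $n$ be a positive multiple of $4$, let $k=1$, and let $0<\delta<1/2$. There is a dataset of $n$ points in $\mathbf R^n$ in which every relevant comparison receives a correct vote with probability exactly $1/2+\delta$, and for which the following holds. If $0<\epsilon\le1/2$ and $\operatorname{Prob}(\bigcap_iE_{im(1)})\ge1-\epsilon$, then*
$$m\ge\frac{\log\{n/(32\epsilon)\}}{\lambda}.\tag{5}$$

*Proof.* Let $e_g,f_g$, $g=1,\ldots,n/2$, form an orthonormal basis of $\mathbf R^n$. Take the points $e_g\pm tf_g$, where $0<t<1$. The squared distance is $4t^2$ within a pair and $2+2t^2$ between points of different pairs. So the nearest neighbor of each point is its partner.

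Permutations of the index $g$ and sign changes of the $f_g$ are orthogonal maps, and they carry any relevant comparison to any other. All these comparisons therefore have the same probability of a correct vote,
$$\theta(t)=\operatorname{Prob}\big(|a'(2tf_1)|<|a'(e_1-e_2+tf_1-tf_2)|\big).$$
For each $t\in[0,1]$, the two absolute values are equal with probability zero. Hence $\theta(t)$ is continuous, by dominated convergence. We have $\theta(0)=1$. We also have $\theta(1)=1/2$, since the two vectors then have equal length. Choose $t\in(0,1)$ with $\theta=\theta(t)=1/2+\delta$.

Fix one comparison. Let $P(s)$ be the probability of a voting record $s$, and let $\bar s$ be the record with every vote reversed. Then $P(s)P(\bar s)=\{\theta(1-\theta)\}^m$. At least one of $s,\bar s$ loses, so the set $B$ of losing records has at least $2^{m-1}$ elements. We apply the Cauchy–Schwarz inequality, as in Le Cam's testing bound (Tsybakov 2009, Section 2.4):
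$$\tfrac12(1-4\delta^2)^{m/2}\le\sum_{s\in B}\sqrt{P(s)P(\bar s)}\le\sqrt{P(B)}.$$
Thus the comparison is lost with probability at least $e^{-\lambda m}/4$.

Now split the indices $g$ into $n/4$ blocks of two, and choose one relevant comparison within each block. These comparisons involve disjoint coordinates of the $a_j$, so their outcomes are independent. (Sao (2026) uses disjoint pairs similarly, in a lower bound for a different projection problem.) Therefore
$$e^{-2\epsilon}\le1-\epsilon\le\big(1-e^{-\lambda m}/4\big)^{n/4}\le\exp\big(-ne^{-\lambda m}/16\big),$$
which gives (5). □

Since $k<n$, the right side of (4) is at most $6\log(n/\epsilon)/\lambda$. If $n/\epsilon\ge1024$, the right side of (5) is at least $\log(n/\epsilon)/(2\lambda)$. In this range, with $n$ and $\epsilon$ as in Theorem 3.1, the threshold (4) is within a factor of $12$ of the worst case over datasets and $k$, for every $\delta\in(0,1/2)$.

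The example also shows that the constant in (1) must depend on $\delta$. Suppose that $m\ge C\{1/(2\delta^2)-2\}L$ is always sufficient for a given $\delta$. Take $n=4$, $k=1$ and the smallest such integer $m$, and let $\epsilon\to0$. Since $L\sim2\log(1/\epsilon)$, inequality (5) forces
$$C\ge\frac{\delta^2}{(1-4\delta^2)\,\lambda}.$$
The right side tends to infinity as $\delta\to1/2$.

## 4. Conclusion

The projection bound follows from Pythagoras' theorem, rotational symmetry, and a count of voting records. The argument holds for every $m$ and $p$, and it allows the comparisons to have different probabilities. It also gives the correct worst-case dependence on $\delta$, namely $1/\lambda$. This has the same order as the factor in (1) as long as $\delta$ stays away from $1/2$.

Like the original theorem, the result concerns identification by majority. The separate guarantee for candidate sets in Murua and Wicker (2020, Theorem 2.5) rests on a direct union bound and is not treated here.

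## Appendix

The idea of Proposition 1 also gives a sharp form of Kleinberg's estimate: for $\|u\|<\|v\|$,
$$\operatorname{Prob}(|a'u|\ge|a'v|)\le\frac2\pi\arctan\frac{\|u\|}{\|v\|}.\tag{6}$$

To see this, assume $p\ge2$ and work in the same plane as before. Let two wrong lines meet at an angle $\alpha\in[0,\pi/2]$, and choose unit vectors $e,f$ on them with $e'f=\cos\alpha$. On the plane, $ee'+ff'$ has eigenvalues $1\pm\cos\alpha$. Hence
$$(1-\cos\alpha)\|v\|^2\le(e'v)^2+(f'v)^2\le(e'u)^2+(f'u)^2\le(1+\cos\alpha)\|u\|^2.$$
It follows that $\alpha\le\alpha_0$, where $\alpha_0=2\arctan(\|u\|/\|v\|)<\pi/2$.

The line perpendicular to $v$ is wrong. Describe every line by its angle $\varphi\in(-\pi/2,\pi/2]$ from that one, and fix $\beta\in(\alpha_0,\pi/2)$. All wrong angles lie in $(-\beta,\beta)$. For $0<\varphi<\beta$, the angles $\varphi$ and $\varphi-\beta$ are not both wrong. The wrong angles therefore have total length at most $\beta$, out of $\pi$. Letting $\beta\downarrow\alpha_0$ proves (6). If $u\perp v$, the wrong angles are exactly those with $|\varphi|\le\alpha_0/2$, so equality holds.

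Suppose now that, in every relevant comparison, the larger distance is at least $r>1$ times the smaller. By (6), and because $\arctan s\ge\pi s/4$ on $[0,1]$, Theorem 2.3 applies with
$$\delta=\frac2\pi\arctan\frac{r-1}{r+1}\ge\frac{r-1}{2(r+1)}.$$
Thus $m\ge4L(r+1)^2/(r-1)^2$ projections suffice.
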